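# Bayes Optimal Classification for Decision Trees without the Full Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Nijssen (2008) computes the Bayes optimal classifier over decision trees in time linear in an itemset lattice. For $n$ examples and $m$ attributes, the best known worst-case bound is $\min(2^m,2^n)$ up to polynomial factors. We show that exact posterior samples can be drawn in expected time $1.709^n\,\mathrm{poly}(m)$ for two classes and $1.953^n\,\mathrm{poly}(m)$ for three. They yield a rule-based classifier of polynomial size whose class probabilities are within $\varepsilon$ of the Bayes optimal ones on all test examples. Both bases are optimal unless satisfiability of general CNF formulas has an exponentially faster algorithm. Under the same hypothesis, base 2 is necessary for four or more classes, and for computing the probabilities exactly. If the prior penalizes depth, we also reduce $2^m$ to $2^{o(m)}$ whenever $n=o(m\log m)$, deterministically and with error $2^{-n}$.

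## 1. Introduction

We consider the cost of Bayes optimal classification with decision trees. Given training data $\mathbf X,\vec y$ with $n$ examples, $m$ binary attributes and $C$ classes, a test example $\vec x$ is to be classified according to

$$P(c\mid \vec x,\mathbf X,\vec y)=\sum_T P(c\mid \vec x,T,\mathbf X,\vec y)\,P(T\mid\mathbf X,\vec y).\tag{1}$$

The sum runs over all trees, and the prior is that of Chipman et al. (1998). There are two established ways to deal with this sum.

The first is to sample trees with a Markov chain. Each step is cheap, but such chains can mix exponentially slowly (Ronen et al., 2022).

The second is dynamic programming. Nijssen (2008) proved that Equation 1 is a weighted vote of rules, one for each of the $O(n2^m)$ itemsets that can occur as a path, and that all weights can be found in time linear in the number of rules. Merging paths that cover the same examples gives the alternative bound $2^n\,\mathrm{poly}(n,m)$. This state space is used for exact sampling by Sullivan et al. (2023), for maximum a posteriori trees by Sullivan et al. (2024), and for smallest consistent trees by Komusiewicz et al. (2023). The $n\times n$ identity matrix already produces $2^n-1$ different sets of covered examples. To our knowledge, no better worst-case exponent was known, either for sampling or for approximating Equation 1.

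In this paper we show that most of the lattice can be avoided, and we determine the best possible base in terms of $n$. The table omits polynomial factors; $\beta$ is the depth penalty of the prior.

| Setting | Earlier bound | This paper |
|---|---|---|
| $C=2$, any $m$ | $2^n$ | $(1.7087\ldots)^n$, conditionally optimal |
| $C=3$, any $m$ | $2^n$ | $(1.952\ldots)^n$, conditionally optimal |
| $C\ge4$, any $m$ | $2^n$ | $2^n$ is conditionally optimal |
| $\beta>0$, $m=n^{\varphi}$, $\varphi\ge1$ | $2^n$ | $C^{\,n(\varphi-1)/(\varphi-1+\beta)+o(n)}$ |
| $\beta>0$, $n=o(m\log m)$ | $2^m$ | $2^{o(m)}$ |

Our samplers are exact, and the classifiers built from them have polynomially many rules. The class probabilities carry an error $\varepsilon$, at a cost polynomial in $1/\varepsilon$. We prove that some error is necessary: computing the probabilities exactly with a base below 2 would give a faster algorithm for CNF satisfiability.

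The closest result in spirit is that of Harviainen and Koivisto (2024), who used rejection to sample Bayesian networks faster than the known dynamic program. We also borrow the logistic Bernoulli factory (Huber, 2017; Gonçalves et al., 2017) and the idea of conditioning independent coins on their number of heads (Hájek, 1964). Our technical contributions are a decomposition of trees for which these tools skip the middle of the lattice, and a reduction showing that the resulting bases are the right ones.

Sections 2 and 3 fix the notation and the model. Section 4 develops the algorithms, and Section 5 proves the lower bounds.

## 2. Preliminaries

The training examples are numbered by $[n]=\{1,\dots,n\}$. For $A\subseteq[n]$, let $A_i$ and $A_{\neg i}$ be the examples of $A$ in which attribute $i$ is 1 and 0, respectively. Let $f_c(A)$ count the examples of class $c$ in $A$.

An *itemset* $I$ is a set of conditions $i$ or $\neg i$, and $I\subseteq\vec x$ means that $\vec x$ meets all of them. Each node of a tree is described by the itemset of its path. The *state* of a node is the pair $(A,d)$, where $A$ is the set of examples reaching it and $d$ is its depth. Our splits have nonempty sides, so we only need states with $A\ne\emptyset$ and $|A|+d\le n$.

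A *rule-based classifier* is a collection of itemsets $I$ with weights $w_c(I)\geq 0$. It gives class $c$ a probability proportional to $\sum_{I\subseteq\vec x}w_c(I)$.

Logarithms are binary, and $H$ is the binary entropy function. We write $\binom{m}{\le D}=\sum_{j\le D}\binom mj$ and use two standard estimates:

- $\binom{n}{\le pn}\le2^{H(p)n}$ for $p\le1/2$;
- $\binom m{\le D}\le(eM/D)^D$ for $M\ge\max(m,D)$.

For $C\in\{2,3\}$, let $\tau_C$ be the unique solution in $(1/2,1)$ of

$$H(\tau)=\tau\log C.$$

For $C\ge4$, let $\tau_C=1/2$. Put $b_C=2^{H(\tau_C)}$. Then $\tau_2\approx0.7729$ and $b_2<1.709$, while $\tau_3\approx0.6091$ and $b_3<1.953$. For $C\ge4$ we have $b_C=2$. In all cases, $\rho\log C>H(\rho)$ for $\tau_C<\rho<1$.

As in Nijssen (2008), arithmetic operations have unit cost. So does a random choice with a computed probability. The notation $O^*$ hides factors polynomial in $n$ and $m$.

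## 3. Problem Specification

We use the model of Nijssen (2008). The number of classes $C\ge2$, the prior parameters $0<\alpha<1$ and $\beta\ge0$, and the Dirichlet parameters $\alpha_1,\dots,\alpha_C>0$ are fixed constants. We write $\alpha_+=\sum_c\alpha_c$. The minimum leaf size $1\le\gamma\le n$ and the maximum depth $\delta\le\infty$ are part of the input.

The attributes *available* in $A$ are

$$E(A)=\{i:|A_i|\ge\gamma\text{ and }|A_{\neg i}|\ge\gamma\}.$$

The prior grows a tree from the state $([n],0)$. A node is split with probability

$$s(A,d)=\begin{cases}\alpha(1+d)^{-\beta},&\text{if }d<\delta\text{ and }E(A)\ne\emptyset,\\0,&\text{otherwise.}\end{cases}$$

The attribute is chosen uniformly from $E(A)$, and the two children grow independently.

The likelihood of a leaf that covers $A$ is

$$L(A)=\mathbb E_{\vec\theta\sim Dir(\vec\alpha)}\prod_c\theta_c^{f_c(A)}=\frac{\Gamma(\alpha_+)}{\Gamma(\alpha_++|A|)}\prod_c\frac{\Gamma(\alpha_c+f_c(A))}{\Gamma(\alpha_c)}.$$

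This leaf predicts class $c$ with probability $(f_c(A)+\alpha_c)/(|A|+\alpha_+)$. The likelihood $L(T)\le1$ of a tree is the product over its leaves. Its *weight* is its prior probability times $L(T)$. Its posterior probability is its weight divided by the total weight $Z$.

Let $u(A,d)$ be the expected likelihood of a subtree grown from $(A,d)$, so that $Z=u([n],0)$. Our algorithms rest on the fact that $u$ cannot be very small when $A$ is small.

**Lemma 1.** *There is a $\kappa=O(n^{C-1})$, $\kappa\geq1$, such that $L(A)$ and $u(A,d)$ always lie between $C^{-|A|}/\kappa$ and $1$.*

*Proof.* Consider the vectors $\vec\theta$ with $\theta_c\ge n/((n+1)C)$ for all $c$. They form a copy of the simplex scaled by $1/(n+1)$. The Dirichlet density on this set is bounded below by a positive constant, so its probability is $\Omega(n^{1-C})$. On this set, $\prod_c\theta_c^{f_c(A)}\ge C^{-|A|}/e$. Finally, $(1-\alpha)L(A)\le u(A,d)\le1$. $\square$

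We call a classifier *$\varepsilon$-accurate* if its probabilities differ from Equation 1 by at most $\varepsilon$, for all classes and all $\vec x\in\{0,1\}^m$. Such a classifier returns the Bayes optimal class whenever that class leads by more than $2\varepsilon$. A standard argument reduces its construction to sampling.

**Lemma 2.** *From $R=\lceil\varepsilon^{-2}(m+\ln(2C/\eta))\rceil$ independent posterior samples we obtain a classifier with at most $Rn/\gamma$ rules that is $\varepsilon$-accurate with probability at least $1-\eta$.*

*Proof.* Turn every leaf of every sample into a rule, weighted by its predictions divided by $R$. The vote for $c$ on $\vec x$ is an average of $R$ independent variables in $[0,1]$ whose mean is given by Equation 1. The votes sum to one over the classes. By Hoeffding's inequality and a union bound, the failure probability is at most $2C2^me^{-2R\varepsilon^2}\le\eta$. $\square$

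## 4. Solution Strategy

We start from the bottom-up recursion of Nijssen (2008), which follows by conditioning on the decision at the root:

$$u(A,d)=(1-s(A,d))L(A)+\sum_{i\in E(A)}\frac{s(A,d)}{|E(A)|}\,u(A_i,d+1)\,u(A_{\neg i},d+1).\tag{2}$$

Tabulating it on the subsets of $A$ takes time $O^*(2^{|A|})$. We can then draw a subtree below $(A,d)$ in proportion to its weight, by choosing a term of Equation 2 in proportion to its value and recursing.

Our plan is to tabulate only the two ends of the lattice. Let $C\in\{2,3\}$, $b=b_C$ and $t=\lceil\tau_Cn\rceil>n/2$. A state is *large* if $|A|\ge t$ and *small* if $|A|\le n-t$. The choice of $\tau_C$ ensures that

$$\binom n{\le n-t}\le b^n\qquad\text{and}\qquad C^t\le Cb^n.\tag{3}$$

In particular, there are $O^*(b^n)$ large and small states.

Two large sets cannot be disjoint. Hence the large nodes of a tree form a path from the root. We classify trees by the state $(A,d)$ of the last node on this path and the decision taken there. We call this information an *exit*. Each exit $a$ has three associated numbers.

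- If the node is a leaf, put $V_a=v(A,d)(1-s(A,d))L(A)$ and $u_a=u'_a=1$.
- If the node is split by $i\in E(A)$ into $B$ and $B'$, with $|B'|\le|B|<t$, put $V_a=v(A,d)s(A,d)/|E(A)|$, $u_a=u(B,d+1)$ and $u'_a=u(B',d+1)$.

Here $v(A,d)$ is the total weight of the *contexts* of $(A,d)$. A context is a tree with one undecided node, which has state $(A,d)$. Its weight is the product of the prior factors and leaf likelihoods of all its other nodes.

**Lemma 3.** *The trees with exit $a$ have total weight $V_au_au'_a$. All exits and their values $V_a$ can be listed in time $O^*(b^n)$. Given an exit drawn with probability $V_au_au'_a/Z$, a posterior sample can be completed in time $O^*(b^n)$.*

*Proof.* A tree with exit $a$ consists of a context, the decision at the exit and, for a split, two subtrees. These parts can be chosen freely and their weights multiply. This proves the first claim.

Compute $u$ on all small states by Equation 2. For large states we use the top-down recursion of Nijssen (2008). We have $v([n],0)=1$, all other values at depth 0 vanish, and

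$$v(B,d+1)=\sum_{A,\ i\in E(A)\,:\ B\in\{A_i,A_{\neg i}\}}v(A,d)\,\frac{s(A,d)}{|E(A)|}\,u(A\setminus B,d+1).\tag{4}$$

If $B$ is large, then $A$ is large and $A\setminus B$ is small. All terms can therefore be generated and stored in one pass over the large states and the attributes, in order of depth.

To complete an exit, draw a context by following Equation 4 backwards, choosing terms in proportion to their values. Then draw the two subtrees by Equation 2, in time $O^*(2^t)$. $\square$

It remains to draw an exit without computing all the $u_a$ and $u'_a$. We can toss a coin with heads probability $u(B,d+1)$ in polynomial time: grow a subtree from the prior, and report heads with probability equal to its likelihood.

Waiting until both coins of an exit show heads together can take about $C^n$ trials. The following lemma lets us amplify the two coins separately. The *odds* of a coin are its probability of heads divided by its probability of tails.

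**Lemma 4.** *Given $K\ge0$ and coins with unknown heads probabilities $u$ and $u'$, we can toss a coin with odds $K^2uu'$ in at most $2+4K+K^2(u+u')$ expected steps. Each step uses at most one toss of a given coin.*

*Proof.* The logistic Bernoulli factory repeats the following step. With probability $1/(1+K)$ it returns tails. Otherwise it tosses the first coin, and returns heads if that coin shows heads. The result has odds $Ku$, and the expected number of steps is $(1+K)/(1+Ku)$.

Run this procedure for both coins, repeat until the two results agree, and return the common result. Its odds are $Ku\cdot Ku'$. Each repetition ends in agreement with probability at least $1/((1+Ku)(1+Ku'))$. By Wald's identity, the expected number of steps is at most

$$(1+K)\bigl(2+K(u+u')\bigr)\le2+4K+K^2(u+u').\qquad\square$$

We can now prove our main result.

**Theorem 1.** *For $C\in\{2,3\}$ and every dataset, $\gamma$ and $\delta$, a tree can be drawn exactly from the posterior in expected time $O^*(b_C^{\,n})$. Consequently, the classifier of Lemma 2 can be built in expected time $O^*(b_C^{\,n}\,\varepsilon^{-2}\log(2/\eta))$.*

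*Proof.* By Lemma 3 it suffices to draw an exit.

*Two classes.* A *round* with parameter $\lambda$ tosses, independently for each exit, a coin with odds $o_a=\lambda V_au_au'_a$. It does so by Lemma 4, with $K=\sqrt{\lambda V_a}$. If exactly one coin shows heads, we return its exit. The probability that only $a$ shows heads is

$$o_a\Big/\prod_{a'}(1+o_{a'}).$$

This is proportional to $V_au_au'_a$. A returned exit therefore has the required distribution, whatever the value of $\lambda$.

Put $z=\sum_ao_a=\lambda Z$. The expected number of steps in a round is at most

$$\sum_a2\;+\;4\sum_a\sqrt{\lambda V_a}\;+\;\sum_a\lambda V_a(u_a+u'_a).$$

The first sum is $O^*(b^n)$. Both children of an exit have fewer than $t$ examples, so Lemma 1 bounds the third sum:

$$\sum_ao_a\Bigl(\frac1{u'_a}+\frac1{u_a}\Bigr)\le2\kappa2^tz.$$

For the second sum, let $A(a)$ be the set of examples at exit $a$. Lemma 1 gives $1/(u_au'_a)\le\kappa^22^{|A(a)|}$. By the Cauchy–Schwarz inequality,

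$$\sum_a\sqrt{\lambda V_a}=\sum_a\sqrt{\frac{o_a}{u_au'_a}}\le\kappa\sqrt z\,\Bigl(n(m+1)\sum_{j\ge t}\binom nj2^j\Bigr)^{1/2}.$$

Since $t>2n/3$, the terms $\binom nj2^j$ decrease for $j\ge t$. The first is at most $2b^{2n}$ by Equation 3. Thus a round has expected cost at most $(1+z)\Phi$, where $\Phi=O^*(b^n)$.

As $Z$ is unknown, we work in *passes*. A pass starts at $\lambda=1/2$ and doubles $\lambda$ after every round without heads. It succeeds at a round with one head and fails at a round with several. Let $z_j=2^{j-1}Z$, and let $p_j$ be the probability that the pass reaches round $j\ge0$. Since $1+z\le\prod_a(1+o_a)\le e^z$,

$$p_je^{-z_j}\le p_{j+1}\le p_j/(1+z_j).$$

The upper bound gives $p_{j+1}(1+z_{j+1})\le2p_j$. It also shows that $p_j$ at least halves in each round once $z_j\ge1$. Hence $\sum_jp_j\le\log(1/Z)+O(1)=O(n)$, and a pass has expected cost $O(n\Phi)$.

Because $z_0\le1/2$, some $z_j$ lies in $(1/4,1/2]$. The earlier values sum to at most $1/2$, so $p_j\ge e^{-1/2}$. That round has exactly one head with probability at least $z_je^{-z_j}\ge e^{-1/2}/4$. A pass therefore succeeds with probability at least $1/(4e)$, and we repeat passes until one does.

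*Three classes.* Here we can afford to compute every $u'_a$ exactly. Since $u$ is known on small states, Equation 2 only has to be evaluated on subsets of $B'$ that are not small.

Suppose that $|A|=n-r$ and that such a subset omits $j$ examples of $B'$. Then $(n-r)/2-j\ge n-t+1$, which gives

$$r+2j\le(2\tau_3-1)n\le0.22n.$$

Up to polynomial factors for attributes and depths, the total number of evaluations is at most

$$\sum_{r+2j\le0.22n}\binom nr\binom{\lfloor n/2\rfloor}j\le4^{0.22n}\Bigl(1+\frac14\Bigr)^n\Bigl(1+\frac1{16}\Bigr)^{n/2}<1.75^n<b^n.$$

Now propose $a$ in proportion to $V_au'_a$, by binary search in a table of cumulative sums. Accept it if the coin for $u_a$ shows heads. An accepted exit has the required distribution. As $u_a\ge3^{-t}/\kappa$, the expected number of proposals is $O^*(b^n)$. $\square$

Algorithm 1 collects the steps for two classes.

**Algorithm 1** Draw a Tree from the Posterior

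```
 1: compute u on all small states (Equation 2)
 2: compute v on all large states (Equation 4)
 3: list the exits a and their values V_a
 4: λ := 1/2
 5: repeat
 6:    for each exit a, toss a coin with odds λ V_a u_a u'_a (Lemma 4)
 7:    if no coin shows heads then λ := 2λ else λ := 1/2
 8: until exactly one exit a shows heads
 9: return a context and subtrees drawn for a (Lemma 3)
```

Theorem 1 does not need the prior to penalize depth. When it does, and $m$ is not too large, we gain more by cutting the lattice at a fixed depth. Tail bounds for this prior are known from its statistical analysis (Ročková & Saha, 2019). We turn a first-moment bound of this kind into a rejection sampler.

**Theorem 2.** *Let $\beta>0$, $C\geq2$ and $\varphi=\max\{1,\log m/\log n\}$.*

*(a) A tree can be drawn exactly from the posterior in expected time*

$$O^*\Bigl(C^{\,n(\varphi-1)/(\varphi-1+\beta)}\;2^{O(n\log\log n/\log n)}\Bigr).$$

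*(b) A $2^{-n}$-accurate rule-based classifier can be computed deterministically in time $O^*\bigl(\binom m{\le D}\bigr)$, where $D=O(n/\log n)$. This is $2^{o(m)}$ if $n=o(m\log m)$, and $2^{o(n)}$ if $m\le n^{1+o(1)}$.*

*Proof.* Fix $D\ge1$. Call a tree *deep* if it has an internal node at depth $D$, and *shallow* otherwise. A reachable state is determined by the attributes on its path and one example that it covers. Hence at most $n\binom m{\le D}$ states of depth at most $D$ are reachable. Evaluate Equation 2 on them, keeping only its first term at depth $D$. This gives the total weight $Z_D$ of the shallow trees, and lets us draw them in proportion to their weight.

For deep trees we use the following trial. Choose one of the $2^D$ left–right routes of length $D$ uniformly. Grow a tree from the prior, but force the $D+1$ nodes on the route to split. Abort if one of them has $s=0$. Accept the resulting tree $T$ with probability $L(T)/\nu(T)$, where $\nu(T)$ counts its internal nodes at depth $D$.

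A deep tree $T$ arises from $\nu(T)$ routes. Each pair of route and tree has probability $P(T\mid\mathbf X)/Q_D$, where

$$Q_D=\frac{2^D\alpha^{D+1}}{((D+1)!)^\beta}.$$

The trial thus returns $T$ with probability equal to its weight divided by $Q_D$. In particular, the deep trees have total weight at most $Q_D$.

Now draw a shallow tree with probability $Z_D/(Z_D+Q_D)$, and run the trial otherwise. Every tree is returned with probability equal to its weight divided by $Z_D+Q_D$. Repeating until a tree is returned gives an exact sampler. Its expected number of repetitions is

$$(Z_D+Q_D)/Z\le1+\kappa C^nQ_D.$$

For (a), put $\psi=\log C/(\varphi-1+\beta)$ and $D=\lceil\psi n/\log n\rceil$. Then $D=O(n/\log n)$, and so $F=(en/D)^D=2^{O(n\log\log n/\log n)}$. Using $(D+1)!\ge(D/e)^D=n^D/F$, we obtain for large $n$

$$\binom m{\le D}\le n^{(\varphi-1)D}F\le\max(m,n)\,2^{(\varphi-1)\psi n}F,\qquad C^nQ_D\le2^DF^\beta\,2^{(\log C-\beta\psi)n}.$$

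The claim follows because $\log C-\beta\psi=(\varphi-1)\psi$.

For (b), take the smallest $D$ with $\kappa C^nQ_D\le2^{-n}$. Since $\log(1/Q_D)=\beta D\log D-O(D)$, we have $D=O(n/\log n)$. Deep trees now have posterior probability at most $2^{-n}$.

Run the two passes of Nijssen (2008) on the itemsets with at most $D$ items, leaving the prior factors unchanged. The resulting rules give the prediction conditioned on the tree being shallow, which is within $2^{-n}$ of Equation 1. If $n=o(m\log m)$, then $D=o(m)$, and the entropy estimate gives time $2^{o(m)}$. If $m\le n^{1+o(1)}$, then $(e\max(m,n)/D)^D=2^{o(n)}$. $\square$

For example, take two classes and $\beta=0.8$, the default in Nijssen (2008). The bound $2^n$ becomes $O(1.47^n)$ for $m=n^2$, and $2^{O(n\log\log n/\log n)}$ for $m=O(n)$.

## 5. Lower Bounds

We now ask whether Theorem 1 could have a smaller base, cover more classes, or do without the error $\varepsilon$. We use the randomized form of a hypothesis of Cygan et al. (2016).

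**CNF hypothesis.** For no $\xi>0$ can a bounded-error algorithm decide satisfiability of CNF formulas with $N$ variables and $q$ clauses in time $2^{(1-\xi)N}(N+q)^{O(1)}$.

Clause width is unrestricted here. The hypothesis remains open after the recent subexponential algorithms for fixed width (Brunner et al., 2026).

Call a class *$\varepsilon$-optimal* for $\vec x$ if its probability in Equation 1 is within $\varepsilon$ of the largest. An $(\varepsilon/2)$-accurate classifier finds such a class.

**Theorem 3.** *Assume the CNF hypothesis. Fix $C\ge2$, the parameters of the prior, and an exponent $k_0$.*

*(a) For every $1<b<b_C$ there is a constant $\varepsilon>0$ such that no algorithm finds an $\varepsilon$-optimal class for a given test example, with probability $2/3$, in time $O(b^nm^{k_0})$.*

*(b) For every $1<b<2$, no algorithm computes the probabilities in Equation 1 exactly in time $O(b^nm^{k_0})$.*

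The rest of this section proves the theorem. We build data on which a tree first selects a truth assignment, and can go on to separate the classes only if the assignment is satisfying. A tree may deviate a few times from the intended order of tests. An erasure code makes the check robust against this.

**Parameters.** We choose four constants, in this order:

1. a rational $\rho\in(1/2,1)$ with $H(\rho)>\log b$, and in case (a) also $\rho>\tau_C$;
2. a large integer $r$;
3. an integer $k$, with $k/r$ large, such that $p=kC(1-\rho)/\rho$ is an integer;
4. a large integer $\sigma$ such that $\rho\sigma$ is an integer.

Note that $p<kC$. Put $\ell=\lfloor C^2\log\binom\sigma{\rho\sigma}\rfloor$; we may assume that $2^\ell\ge k$. Asymptotic notation refers to $N\to\infty$ with these constants fixed.

After adding $O(1)$ unused variables, $N=S(k-r)\ell$, where $S$ is a multiple of $p$. We divide the variables equally into $S$ *stripes*, and the stripes equally into $p$ *parts*.

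We may assume that clauses have at most $h=\lfloor S/(kC)\rfloor$ literals, by the branching of Schuler (2005). Given a longer clause, either shorten it to its first $h$ literals or set these literals to false. A branch has at most $q$ steps of the first kind and $N/h=O(1)$ steps of the second. We thus get $(q+1)^{O(1)}$ formulas, one of which is satisfiable exactly when the original is. We drop tautological clauses and discard formulas that contain an empty clause.

**Examples.** For each stripe and each of $k$ *groups* we create a *box*, which is a $C\times C$ array of cells. Each cell has $\sigma$ examples, whose class is the column index of the cell. These $G=SkC^2\sigma$ examples form the *grid*. We set

$$\gamma=SC\rho\sigma+1,\qquad\delta=\infty.$$

A *pattern* in a box consists of $\rho\sigma$ examples from each of its cells. Identify $2^\ell$ of the patterns with the elements of the field of order $2^\ell$.

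Read an assignment to a stripe as a polynomial of degree less than $k-r$ over this field. Its values at $k$ fixed distinct points give a pattern for each box of the stripe (Reed & Solomon, 1960). The patterns in any $k-r$ groups determine the assignment.

We add the following examples outside the grid:

- a marker of class 2 for each part;
- a marker of class $c$ for each pair of a group and a column $c$;
- disjoint sets $\Gamma_0,\dots,\Gamma_r$ of $\gamma$ examples each, whose classes are fixed later. In each $\Gamma_g$ we designate a different marker for every pair of a group and a row;
- a *reserve* of $(3r+3)\gamma$ examples of class 2.

It follows that

$$G\le n\le\Bigl(1+\frac{4r+4}k\Bigr)G+O(1),\qquad\frac NG=\Bigl(1-\frac rk\Bigr)\frac{\ell}{C^2\sigma}\le H(\rho).\tag{5}$$

Moreover, $\gamma/n\ge\mu$ for a constant $\mu>0$.

**Attributes.** We describe an attribute by its *support*, the set of examples in which it equals 1. There are five kinds, each with a priority.

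- *Selectors* (priority 4). There is one for each part and each assignment to that part. It contains the marker of the part, and the grid examples of the part that lie outside the patterns of the assignment. Its size is $(S/p)kC^2(1-\rho)\sigma+1=\gamma$.
- *Alarms* (priority 3). Choose a clause, a falsifying assignment to all stripes that the clause touches, a set of $k-r$ groups, and an index $g$. The alarm contains the patterns of the assignment in these stripes and groups. These have at least $kC$ and at most $hkC^2\rho\sigma\le\gamma-1$ examples. We fill the alarm up to size $\gamma$ with examples of $\Gamma_g$ that are not markers.
- *Gates* (priority 2). Gate $g$ has support $\Gamma_g$.
- *Rows* (priority 1). There is one for each group, row and index $g$. It contains the $SC\sigma$ grid examples in that group and row, and the corresponding marker in $\Gamma_g$.
- *Columns* (priority 0). There is one for each group and column. It contains the $SC\sigma$ grid examples in that group and column, and their marker.

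The number of these attributes is $m_0=O((q+1)2^{N/p})$, because $h$ stripes contain at most $N/(kC)\le N/p$ variables. Put $M=m_0C^{\lceil4n/r\rceil}$. The dataset contains $M^j$ copies of each attribute of priority $j$, so

$$m\le m_0M^4=O\bigl((q+1)^5\,2^{5N/p}\,C^{16n/r}\bigr).\tag{6}$$

**Trees.** Every support has fewer than $2\gamma$ examples, so the positive child of a split is always a leaf. A tree is therefore a sequence of at most $n/\gamma=O(1)$ steps. Each step cuts a leaf off the remaining examples, and whatever is left forms the *last leaf*.

No support meets the reserve. Hence an attribute is available exactly when at least $\gamma$ examples of its support remain. An unavailable attribute never becomes available again. Selectors, alarms and gates are available only while their supports are intact.

A step is *irregular* if an attribute of higher priority than the chosen one was available. Given the earlier steps, this has prior probability at most $m_0/M$. A tree is *tame* if it has at most $r$ irregular steps. By a union bound over the positions of $r+1$ irregular steps, the other trees have prior probability $O(C^{-4n})$. Lemma 1 then gives

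$$P(T\text{ is not tame}\mid\mathbf X,\vec y)=O(\kappa C^{-3n}).\tag{7}$$

A tree is *open* if it uses all $r+1$ gates.

**Lemma 5.** *If the formula is unsatisfiable, no tame tree is open.*

*Proof.* Suppose that $T$ is tame and open. It uses no alarm, because an alarm with index $g$ overlaps gate $g$ and both have size exactly $\gamma$.

Consider the step at which gate $g$ is chosen. This gate was available at all earlier steps, so every earlier row or column was irregular. Hence there are $k-r$ groups from which only selectors have removed examples.

At most one selector per part has been used, since the selectors of a part share a marker. Extend the selected assignments to a full assignment. It falsifies some clause. The corresponding alarm, for these $k-r$ groups and index $g$, is intact, so the step is irregular. This holds for all $r+1$ gates, which contradicts tameness. $\square$

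**Lemma 6.** *If $T$ is tame and not open, then $L(T)\le C^{-(1-r/k)G}$, and its last leaf $A$ has $f_2(A)-f_1(A)\ge\gamma$.*

*Proof.* Let $g$ be an unused gate. Fix a group, and count its examples by row and column, summing over the stripes. A selector or alarm removes equally many examples from each of the $C^2$ positions, and a row attribute empties its row. So until a column of the group is used, all positions in unused rows hold the same number $j$ of remaining examples.

When the first column of the group is chosen, at least $\gamma\ge2$ of its examples remain. Hence some row is unused and $Cj+1\ge\gamma$. The attribute for that row with index $g$ still has its marker, which occurs in no other attribute except gate $g$. It is therefore available, and the step is irregular. It follows that columns are used in at most $r$ groups.

Within each of the other groups, every leaf has equally many grid examples of each class. If a leaf $A$ contains at least $j'$ examples of each class, then

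$$L(A)\le\max_{\vec\theta}\prod_c\theta_c^{j'}=C^{-Cj'}.$$

Multiplying over the leaves gives the first claim.

In the last leaf, a surplus of class 1 can come from three sources. The groups with a used column contribute at most $2r\gamma$ examples, the gates at most $(r+1)\gamma$, and the column markers at most $k\le\gamma$. The reserve exceeds their total by at least $\gamma$. $\square$

**Lemma 7.** *If the formula is satisfiable, the open trees have total weight at least $2^{-N}C^{-(n-\rho G)}n^{-O(1)}$.*

*Proof.* First use the $p$ selectors of a satisfying assignment, in a fixed order and allowing any copy of each. At most $(p2^{N/p}+1)M^4$ attributes are available, and split probabilities are $\Omega(1)$ at bounded depth. These steps thus have prior probability $\Omega(2^{-N})$.

Now no selector is available, and only the patterns of the assignment remain in the grid. An intact alarm would have these same patterns in $k-r$ groups. It would then agree with the assignment on all its stripes, which is impossible because its clause is satisfied.

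The gates thus have the highest available priority, and with probability $\Omega(1)$ they are all used next. After that, every row has $\gamma-1$ remaining examples and every column has $\gamma$. With probability $\Omega(1)$ all columns are used and the tree stops.

Each column leaf contains a single class, so its likelihood is $n^{-O(1)}$ by the closed form of $L$. Together these leaves cover at least $\rho G$ examples. Lemma 1 bounds the likelihoods of the $O(1)$ other leaves. $\square$

*Proof of Theorem 3.* For (a), let $\zeta=\rho\log C-H(\rho)>0$. Suppose that the formula is satisfiable. By Lemmas 6 and 7 and Equation 5, the tame trees that are not open have posterior probability at most

$$n^{O(1)}\,2^{-\zeta G}\,C^{(5r+4)G/k}.$$

This tends to zero when $k/r$ is large enough. With Equation 7, a posterior tree is therefore open with probability $1-o(1)$. If the formula is unsatisfiable, then by Lemma 5 and Equation 7 it is tame and not open with probability $1-o(1)$.

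Put $\varepsilon=\mu/(4r+4)$. In each $\Gamma_g$, give $\lceil(1/2+\varepsilon)\gamma\rceil$ examples class 1 and the others class 2. Let the test example $\vec x_g$ equal 1 exactly on the copies of gate $g$. It ends in the leaf $\Gamma_g$ if that gate is used, and in the last leaf otherwise.

In the satisfiable case, class 1 has probability $1/2+\varepsilon+o(1)$ for every $\vec x_g$. It is then the only $\varepsilon$-optimal class.

In the unsatisfiable case, there is a $g$ such that the tame trees without gate $g$ have posterior probability at least $1/(r+1)-o(1)$. By Lemma 6,

$$P(1\mid\vec x_g,\mathbf X,\vec y)-P(2\mid\vec x_g,\mathbf X,\vec y)\le2\varepsilon-\frac\mu{r+1}+o(1)=-2\varepsilon+o(1).$$

So class 1 is not $\varepsilon$-optimal for this $\vec x_g$. Classifying the $r+1$ test examples, with a constant number of repetitions each, thus decides satisfiability.

For (b), give all gate examples class 1. For $J\subseteq\{0,\dots,r\}$, let $\vec x_J$ equal 1 exactly on the copies of the gates in $J$. If a tree $T$ uses a gate in $J$, it predicts class 1 on $\vec x_J$ with probability $\pi=(\gamma+\alpha_1)/(\gamma+\alpha_+)=1-o(1)$. Otherwise it uses the prediction $\pi_T$ of its last leaf, and the reserve ensures that $\pi_T\le1-\mu+o(1)$. Inclusion–exclusion over the unused gates gives

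$$\sum_J(-1)^{|J|+1}P(1\mid\vec x_J,\mathbf X,\vec y)=\sum_{T\text{ open}}(\pi-\pi_T)\,P(T\mid\mathbf X,\vec y).$$

If the formula is satisfiable, this is at least $C^{-2n}n^{-O(1)}$, by Lemma 7, $Z\le1$ and $N\le n$. Otherwise it is $O(\kappa C^{-3n})$, by Lemma 5 and Equation 7. Thus $2^{r+1}$ exact predictions decide satisfiability.

In both cases the total time is $(q+1)^{O(1)}\bigl(b^nm^{k_0}+\mathrm{poly}(n,m)\bigr)$. Take $r$, then $k/r$, and then $\sigma$ large. By Equation 5, $n/N$ comes arbitrarily close to $1/H(\rho)$. By Equation 6, $m=O((q+1)^52^{\xi'N})$ for arbitrarily small $\xi'>0$. Since $\log b<H(\rho)$, the total is $2^{(1-\xi)N}(N+q)^{O(1)}$ for some $\xi>0$. This contradicts the CNF hypothesis. $\square$

## 6. Conclusions

With two or three classes, exact posterior sampling and accurate Bayes optimal prediction are exponentially cheaper in the worst case than a pass over all sets of examples. Under the CNF hypothesis, the optimal base is $b_C$ for every $C$, while exact probabilities require base 2. A depth penalty gives subexponential time when the numbers of examples and attributes are comparable.

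Our running times concern data with many attributes. They do not improve on $O^*(2^m)$ when $n$ is much larger than $m\log m$, and they do not cover the uniform prior over trees. The lower bounds use a large minimum leaf size and exponentially many attributes, at an arbitrarily small rate. The optimal exponent for polynomially many attributes remains open.
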